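# Template functions and a short derivation of the limit laws of integrated goodness-of-fit statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Kuriki extended the Anderson–Darling, Watson and Cramér–von Mises statistics to $m$-fold integrated empirical measures. They found the Karhunen–Loève expansions, covariance kernels and moment generating functions of the null limits. We give a short proof of this result for all three families and every $m\ge1$. The expansions come from Parseval's identity for the template functions, and for $m\ge2$ their uniform convergence comes from the Weierstrass test. The Anderson–Darling covariance is identified by counting the zeros of a polynomial. No differential or integral equation has to be solved, and Mercer's theorem is not used.

## 1. Introduction

### 1.1. Scope and summary

The null limit of a quadratic goodness-of-fit statistic is a weighted sum of chi-square variables, and the weights are seldom known exactly. Hwang and Kuriki (2024) constructed three infinite families in which they are. Our purpose is to show that their result needs very little computation.

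**Three families of statistics.** Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$, and let $B$ be a Brownian bridge. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]$. A *template* $\kappa(t;x)$, with integral zero in $t$, defines

$$
Z_N(x)=\frac1{\sqrt N}\sum_{1\le i\le N}\kappa(X_i;x),\qquad Z(x)=\int_0^1\kappa(t;x)\,dB(t).
$$

The test statistic is $T_N=\|Z_N\|^2$. Put $T=\|Z\|^2$ and $K(x,y)=\operatorname{Cov}(Z(x),Z(y))$. For $g\in L^2$ with integral zero,

$$
\mathbb E\Bigl(\int_0^1 g\,dB\Bigr)^2=\mathbb E\Bigl(\frac1{\sqrt N}\sum_{1\le i\le N} g(X_i)\Bigr)^2=\|g\|^2. \tag{1}
$$

In particular, $K(x,y)=\langle\kappa(\cdot;x),\kappa(\cdot;y)\rangle$.

The generalized Anderson–Darling (GAD), Watson (GW) and Cramér–von Mises (GCvM) templates depend on an integer $m\ge1$ and are recalled in Sections 2–4. The classical statistics are the case $m=1$. In each family $Z$ is built from an iterated integral of $B$ and finitely many smooth correction terms, so its paths are continuous on $(0,1)$.

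**The theorem of Hwang and Kuriki.** In each family, $T_N\to T$ in distribution and

$$
Z(x)=\sum_k\frac{f_k(x)}{\sqrt{\lambda_k}}\,\xi_k,\qquad
K(x,y)=\sum_k\frac{f_k(x)f_k(y)}{\lambda_k},\qquad
T=\sum_k\frac{\xi_k^2}{\lambda_k}. \tag{2}
$$

Here the $\xi_k$ are independent standard normal variables, and the $f_k$ are orthonormal eigenfunctions of $K$ with eigenvalues $1/\lambda_k$, listed in Table 1.1.

The first series, the Karhunen–Loève (KL) expansion, converges uniformly with probability one. The second converges uniformly, and the third with probability one. Uniformity holds on $[0,1]$, except for GAD with $m=1$, where it holds on each interval $[\varepsilon,1-\varepsilon]$. The kernel has a closed form, and the moment generating function (MGF) of $T$ is given by a finite product.

*Table 1.1. The three families.*

| | GAD | GW | GCvM |
|---|---|---|---|
| $\lambda_k$ | $\frac{(k+m)!}{(k-m)!}$, $k\ge m$ | $(2\pi\lceil k/2\rceil)^{2m}$, $k\ge1$ | $(\pi k)^{2m}$, $k\ge1$ |
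| $f_k$ | associated Legendre | trigonometric | trigonometric |
| Kernel | incomplete beta, (10) | Bernoulli, (14) | Bernoulli, (18) |
| MGF | (11) | (15) | (19) |

This is their Table 1.1, made precise in their Theorems 2.2–2.4, 3.1, 3.2, 3.4, 4.1, 4.2 and 4.4. We prove it in full, including the truncated GW and GCvM versions. Their finite-sample algorithms, density formulas, two-sample test and simulations are not treated here.

By independence, the last series in (2) gives

$$
\mathbb E e^{sT}=D(s)^{-1/2},\qquad D(s)=\prod_k\Bigl(1-\frac{2s}{\lambda_k}\Bigr)\qquad(2s<\min_k\lambda_k). \tag{3}
$$

We evaluate $D(s)$ for all complex $s\ne0$. The MGF formulas therefore extend to complex $s$, with the square root continued analytically from the value $1$ at $s=0$.

**Contributions of this paper.** The original GAD proof first computes the covariance through double sums, a generating function and the imaginary error function. It verifies the eigenvalue equation with the help of a differential equation of order $2m$. It then applies Mercer's theorem, the Kac–Siegert theorem and a uniform convergence theorem for Gaussian series. The case $m=1$ is quoted from the literature. The other two covariances are computed with bivariate generating functions.

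We work instead from the expansion

$$
\kappa(\cdot;x)=\sum_k\frac{f_k(x)}{\sqrt{\lambda_k}}\,p_k\quad\text{in }L^2,\text{ for every }x\in[0,1], \tag{4}
$$

in which $(p_k)$ and $(f_k)$ are both orthonormal. This series is due to Hwang and Kuriki, who use it to predict (2) and to decompose the finite-sample statistic. Three observations shorten the proof.

1. Identity (4) already implies (2) and the convergence of $T_N$, with no prior knowledge of $K$.
2. For GAD, one Laurent polynomial supplies (4), the orthonormality of the $f_k$, and a uniform bound on the terms. For $m\ge2$ the KL series then converges absolutely as well as uniformly.
3. The unweighted GAD covariance is that of integrated Brownian motion, with the lower limit of integration moved from $0$ to $xy$. In this form it can be checked by counting zeros.

Besides basic probability and analysis, we use Rodrigues' formula, the completeness of the Legendre polynomials, the Fourier series of the Bernoulli polynomials, and the products of Euler and Wallis. No lemma of Hwang and Kuriki is assumed.

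**Organization of the paper.** Section 2 treats the GAD statistics and contains the one probabilistic lemma. Sections 3 and 4 apply that lemma to the GW and GCvM statistics.

### 1.2. A brief review of related literature

**Legendre expansions.** The GAD spectrum for $m=1$ is due to Anderson and Darling (1952). Foster, Lyons and Oberhauser (2019) derive the corresponding expansion of $B$ through Legendre's equation. Habermann (2019) obtains it from the orthogonality and completeness of the Legendre polynomials, which is closest to our approach. Iterated primitives of these polynomials also occur in work on sharp Sobolev constants; see Garmanova and Sheipak (2021). Identity (7) below is classical, and is Lemma 2.5 of Hwang and Kuriki. The Laurent polynomial that we use to prove it is the one behind Laplace's integral (Whittaker and Watson, 1927, Chapter XV).

**Green functions.** The unweighted GAD process is a bridge of integrated Brownian motion. Its covariance is the Green function of $(-1)^m d^{2m}/dx^{2m}$ with clamped ends. Lachal (2011) describes this bridge by Hermite interpolation; see also Raket (2026). Our zero count is the uniqueness argument for that interpolation problem. Formula (9) is, after a substitution, the one-dimensional case of the formula of Boggio (1905). Böttcher (2004) gives another integral form, with an elementary proof that it is the Green function. These results do not include the weighted spectrum, and we do not use them.

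**Random series.** The decomposition of $T_N$ into components goes back to Durbin and Knott (1972). The martingale argument that we include for $m=1$ is a standard one; compare Walsh (1967) and Itô and Nisio (1968).

## 2. The generalized Anderson–Darling statistics

### 2.1. Legendre polynomials and the template functions

Put $w(x)=x(1-x)$ and $h(u)=u^{m-1}/(m-1)!$. The Legendre polynomials

$$
P_k(x)=\frac{\sqrt{2k+1}}{k!}\,\frac{d^k}{dx^k}(x^2-x)^k\qquad(k\ge0)
$$

form an orthonormal basis of $L^2$. Let $P_k^{(j)}$ be the $j$th derivative if $j\ge0$, and the $|j|$-fold integral from $0$ if $j<0$. Thus $P_k^{(-m)}(x)=\int_0^xh(x-t)P_k(t)\,dt$. Define

$$
\tau_m(t;x)=h(x-t)\mathbf 1_{\{t\le x\}}-\sum_{0\le k<m}P_k^{(-m)}(x)P_k(t). \tag{5}
$$

The sum is the orthogonal projection of the first term onto the polynomials of degree less than $m$. Hence

$$
\tau_m(\cdot;x)=\sum_{k\ge m}P_k^{(-m)}(x)\,P_k\quad\text{in }L^2. \tag{6}
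$$

The GAD template is $\kappa(t;x)=\tau_m(t;x)/w(x)^{m/2}$, taken to be $0$ at $x=0$ and $x=1$. In this family $T_N$ and $T$ are written $A_N^{[m]}$ and $A^{[m]}$. For $k\ge m$, let

$$
\lambda_k=\frac{(k+m)!}{(k-m)!},\qquad f_k=\frac{(-1)^m}{\sqrt{\lambda_k}}\,w^{m/2}P_k^{(m)}.
$$

The $f_k$ are the normalized associated Legendre functions.

**Lemma 2.1.** *The functions $f_k$, $k\ge m$, are orthonormal, and*

$$
P_k^{(-m)}=\frac{(-w)^m}{\lambda_k}\,P_k^{(m)}=\frac{w^{m/2}f_k}{\sqrt{\lambda_k}}, \tag{7}
$$

$$
\frac{\|f_k\|_\infty}{\sqrt{\lambda_k}}\le\sqrt{2k+1}\,\frac{(k-m)!}{k!}=O(k^{1/2-m}). \tag{8}
$$

*Proof.* Fix $0<x<1$, write $w=w(x)$, and let $R(u)=(u^2-u)^k$. Taylor's formula gives

$$
L(z):=\Bigl(z+2x-1-\frac wz\Bigr)^k=\frac{R(x+z)}{z^k}
=\frac{k!}{\sqrt{2k+1}}\sum_{|j|\le k}\frac{P_k^{(j)}(x)}{(k+j)!}\,z^j .
$$

For the terms with $j<0$ we have used that $R$ vanishes to order $k$ at $0$.

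Since $L(-w/z)=L(z)$, the coefficient of $z^{-m}$ is $(-w)^m$ times that of $z^m$. This is (7).

On the circle $|z|^2=w$ we have $w/z=\bar z$, and

$$
|2x-1+z-\bar z|^2\le(2x-1)^2+4w=1 .
$$

By Cauchy's estimate, the coefficient of $z^{-m}$ has modulus at most $w^{m/2}$. In view of (7), this is (8). Both statements extend to $x=0,1$ by continuity.

Finally, (7) shows that $P_k^{(-m)}$ vanishes to order $m$ at both endpoints. Integrating by parts $m$ times,

$$
\langle f_k,f_l\rangle=(-1)^m\sqrt{\lambda_k/\lambda_l}\,\bigl\langle P_k^{(-m)},P_l^{(m)}\bigr\rangle
=\sqrt{\lambda_k/\lambda_l}\,\langle P_k,P_l\rangle=\mathbf 1_{\{k=l\}}.\qquad\square
$$

Equations (6) and (7) give (4), with $p_k=P_k$ and $k\ge m$.

### 2.2. The limiting processes and their covariance kernels

Let $B^{[m]}(x)=\int_0^1\tau_m(t;x)\,dB(t)$, so that $Z=B^{[m]}/w^{m/2}$ on $(0,1)$. The next formula extends the covariance $x\wedge y-xy$ of $B$.

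**Theorem 2.1.** *For $x,y\in[0,1]$,*

$$
\operatorname{Cov}\bigl(B^{[m]}(x),B^{[m]}(y)\bigr)=\int_{xy}^{x\wedge y}h(x-t)h(y-t)\,dt. \tag{9}
$$

*Proof.* Both sides vanish for $y=1$. Fix $y<1$, and call the left side $C(x)$ and the right side $G(x)$. Because (5) subtracts an orthogonal projection,

$$
C(x)=\int_0^{x\wedge y}h(x-t)h(y-t)\,dt-\sum_{0\le k<m}P_k^{(-m)}(x)P_k^{(-m)}(y).
$$

Subtracting $G(x)$ changes the upper limit to $xy$. The substitution $t=xv$ then shows that $C-G$ is a polynomial in $x$, of degree less than $2m$ and divisible by $x^m$.

Now $\tau_m(\cdot;y)$ is bounded and orthogonal to the polynomials of degree less than $m$. Therefore

$$
C(x)=\int_0^xh(x-t)\tau_m(t;y)\,dt=-\int_x^1h(x-t)\tau_m(t;y)\,dt=O\bigl((1-x)^m\bigr).
$$

Also $0\le G(x)\le\int_{xy}^yh(y-t)\,dt=y^m(1-x)^m/m!$. So $C-G$ is divisible by $(1-x)^m$ as well. It has $2m$ zeros, counted with multiplicity, and must vanish. $\square$

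To recover the forms given by Hwang and Kuriki, let $x,y\in(0,1)$, $\rho=x\wedge y-xy$ and $d=|x-y|$. Then $w(x)w(y)=\rho(\rho+d)$, and the substitution $u=x\wedge y-t$ turns (9) into $\int_0^\rho h(u)h(u+d)\,du$. Expanding $(u+d)^{m-1}$, or putting $u=-dv$ when $d>0$, gives

$$
\begin{aligned}
K(x,y)&=\frac1{(m-1)!^2}\sum_{0\le k<m}\binom{m-1}{k}\frac{\rho^{m/2+k}\,d^{m-1-k}}{(m+k)(\rho+d)^{m/2}}\\
&=\frac{(-1)^m\,d^{2m-1}}{(m-1)!^2\,(w(x)w(y))^{m/2}}\int_0^{-\rho/d}v^{m-1}(1-v)^{m-1}\,dv .
\end{aligned} \tag{10}
$$

In particular, $K(x,x)=w(x)^{m-1}/\bigl((2m-1)(m-1)!^2\bigr)$.

### 2.3. Eigenfunction expansions and KL expansions

The following lemma concerns an arbitrary template. It does not depend on Section 2.2.

**Lemma 2.2.** *Suppose that (4) holds, where $(p_k)$ and $(f_k)$ are orthonormal sequences of continuous functions on $[0,1]$, $\int_0^1p_k=0$, $\lambda_k>0$ and $\sum_k1/\lambda_k<\infty$. Suppose that $Z$ has continuous paths on $(0,1)$, and put $\xi_k=\int_0^1p_k\,dB$.*

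*(a) The $\xi_k$ are independent standard normal variables. The three identities in (2) hold, respectively, in mean square for each $x$, pointwise, and almost surely. The nonzero eigenvalues of $K$ are exactly the $1/\lambda_k$, with eigenfunctions $f_k$. Moreover, $T_N\to T$ in distribution.*

*(b) If $\sum_k\|f_k\|_\infty/\sqrt{\lambda_k}<\infty$, the first two series in (2) converge absolutely and uniformly for $x,y\in[0,1]$, the first almost surely.*

*(c) If $Z$ has continuous paths on a compact interval $J$ and $\mathbb E\sup_JZ^2<\infty$, they converge uniformly for $x,y\in J$, the first almost surely.*

*Proof.* (a) The $\xi_k$ are centered and jointly Gaussian, and they are orthonormal by (1). The first identity is the image of (4) under the isometry (1). The second is Parseval's identity.

For fixed $x$, the coefficients $f_k(x)/\lambda_k$ are square summable, so the second series also converges in $L^2(dy)$. The integral operator of $K$ is thus $g\mapsto\sum_k\lambda_k^{-1}\langle g,f_k\rangle f_k$. This proves the claim about eigenvalues.

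Let $S_n$ be the sum of the terms $k\le n$ of the first series, and let $r_n=\sum_{k>n}1/\lambda_k$. By (1) and (4),

$$
\mathbb E\|Z-S_n\|^2=\int_0^1\sum_{k>n}\frac{f_k(x)^2}{\lambda_k}\,dx=r_n\to0 .
$$

So $\|S_n\|^2=\sum_{k\le n}\xi_k^2/\lambda_k$ tends to $T$ in probability. Being increasing, it does so almost surely.

The same argument, with the other isometry in (1), gives $T_N=\sum_k\hat\xi_k^{\,2}/\lambda_k$ almost surely, where $\hat\xi_k=N^{-1/2}\sum_ip_k(X_i)$. In both series the terms $k>n$ have total mean $r_n$. The central limit theorem for $(\hat\xi_k)_{k\le n}$ therefore yields

$$
\limsup_{N\to\infty}|\mathbb E\phi(T_N)-\mathbb E\phi(T)|\le2r_n
$$

for every bounded $1$-Lipschitz function $\phi$. Let $n\to\infty$.

(b) The sum $\sum_k|\xi_k|\,\|f_k\|_\infty/\sqrt{\lambda_k}$ has finite mean, so the Weierstrass test applies almost surely. By (a), the continuous limit almost surely agrees with $Z$ at all rational points of $[0,1]$, and hence everywhere. The second series is dominated by $\sum_k\|f_k\|_\infty^2/\lambda_k<\infty$.

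(c) By dominated convergence, $K(x,x)$ is continuous on $J$. Dini's theorem makes the second series uniformly convergent on the diagonal, and the Cauchy–Schwarz inequality extends this to $J\times J$.

For the first series, let $\operatorname{osc}_\delta g$ be the supremum of $|g(x)-g(y)|$ over $x,y\in J$ with $|x-y|<\delta$. For continuous $g$, rational $x,y$ suffice. With $\mathcal F_n=\sigma(\xi_k:k\le n)$, part (a) gives $S_n(x)=\mathbb E(Z(x)\mid\mathcal F_n)$, whence

$$
\operatorname{osc}_\delta S_n\le\mathbb E(\operatorname{osc}_\delta Z\mid\mathcal F_n).
$$

Lévy's martingale theorem states that $\mathbb E(Y\mid\mathcal F_n)\to Y$ almost surely for every integrable function $Y$ of the $\xi_k$. So, almost surely and for all rational $\delta$ and $x$, the right side tends to $\operatorname{osc}_\delta Z$ and $S_n(x)\to Z(x)$. Comparison on a finite rational $\delta$-net gives

$$
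\limsup_{n\to\infty}\sup_J|S_n-Z|\le2\operatorname{osc}_\delta Z .
$$

Let $\delta\to0$. $\square$

**Theorem 2.2.** *For every $m\ge1$, $A_N^{[m]}\to A^{[m]}$ in distribution, and (2) holds with the $\lambda_k$ and $f_k$ of Section 2.1 and $\xi_k=\int_0^1P_k\,dB$, $k\ge m$. The two random series converge almost surely. The first two series converge absolutely and uniformly on $[0,1]$ if $m\ge2$, and uniformly on each $[\varepsilon,1-\varepsilon]$ if $m=1$.*

*Proof.* Section 2.1 verifies the hypotheses of Lemma 2.2. For $m\ge2$, part (b) applies by (8). For $m=1$ we have $Z=B/\sqrt w$, and part (c) applies because $\mathbb E\sup B^2<\infty$. $\square$

After a shift of index, the eigenvalues are $1/\bigl(k(k+1)\cdots(k+2m-1)\bigr)$, $k\ge1$.

### 2.4. The MGF of the limit law

Put $a_k=(k+\frac12)^2$ and $q(z)=\prod_{0\le j<m}(z-a_j)$.

**Theorem 2.3.** *Let $\eta_0,\dots,\eta_{m-1}$ be the zeros of $q(z)-2s$, with multiplicity. Then*

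$$
\mathbb E e^{sA^{[m]}}=\Biggl(\frac{(-2\pi s)^m}{1!\,2!\cdots(2m-1)!}\prod_{0\le j<m}\frac1{\cos(\pi\sqrt{\eta_j})}\Biggr)^{1/2}. \tag{11}
$$

*Proof.* Since $a_k-a_j=(k-j)(k+j+1)$, we have $q(a_k)=0$ for $k<m$ and $q(a_k)=\lambda_k$ for $k\ge m$. Hence

$$
\begin{aligned}
(-2s)^m\prod_{m\le k\le n}\Bigl(1-\frac{2s}{\lambda_k}\Bigr)
&=\frac{\prod_{0\le k\le n}(q(a_k)-2s)}{\prod_{m\le k\le n}q(a_k)}
=\prod_{0\le j<m}\frac{\prod_{0\le k\le n}(a_k-\eta_j)}{\prod_{m\le k\le n}(k-j)(k+j+1)}\\
&=\prod_{0\le j<m}\Biggl[(m-1-j)!\,(m+j)!\;\frac{a_0\cdots a_n}{(n-j)!\,(n+j+1)!}\prod_{0\le k\le n}\Bigl(1-\frac{\eta_j}{a_k}\Bigr)\Biggr].
\end{aligned}
$$

Wallis' formula says that $a_0\cdots a_n\sim n!\,(n+1)!/\pi$, so the fraction containing $a_0\cdots a_n$ tends to $1/\pi$. By Euler's cosine product, the innermost product tends to $\cos(\pi\sqrt{\eta_j})$. Now use (3). $\square$

## 3. The generalized Watson statistics

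### 3.1. The template functions

The template $\bar\tau_1(t;x)$ is $\mathbf 1_{\{t\le x\}}-x$ minus its mean in $x$. Recursively, $\bar\tau_{m+1}(t;\cdot)$ is the primitive of $\bar\tau_m(t;\cdot)$ with mean zero. For $\kappa=\bar\tau_m$, we write $T_N$ and $T$ as $U_N^{[m]}$ and $U^{[m]}$.

Let $m!\,b_m$ be the $m$th Bernoulli polynomial, so that $b_1(v)=v-\frac12$. Let $\beta_m$ be the function of period $1$ that equals $b_m$ on $[0,1)$. Its Fourier series is

$$
\beta_m(v)=-2\sum_{k\ge1}\frac{\cos(2k\pi v-m\pi/2)}{(2k\pi)^m} \tag{12}
$$

(Abramowitz and Stegun, 1964, p. 805). It converges uniformly for $m\ge2$, and in mean square on bounded intervals for $m=1$. It shows that $\beta_{m+1}$ is the primitive of $\beta_m$ with mean zero.

**Lemma 3.1.** *For $m\ge1$ and $0<t<1$,*

$$
\bar\tau_m(t;x)=-\beta_m(x-t)=2\sum_{k\ge1}\frac{\cos\bigl(2k\pi(x-t)-m\pi/2\bigr)}{(2k\pi)^m}, \tag{13}
$$

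*where the series converges in $L^2(dt)$.*

*Proof.* Directly, $\bar\tau_1(t;x)=\mathbf 1_{\{t\le x\}}-(x-t)-\frac12=-\beta_1(x-t)$. The two sides of the first equality obey the same recursion in $m$. The second equality is (12). $\square$

The *truncated* template is obtained by deleting the terms $k<m$ from (13).

### 3.2. KL expansions and covariance kernel

**Theorem 3.1.** *For $m\ge1$, $U_N^{[m]}\to U^{[m]}$ in distribution. The expansions (2) hold, in the sense stated there, with $\lambda_{2k-1}=\lambda_{2k}=(2k\pi)^{2m}$ and*

$$
f_{2k-1}(x)=\sqrt2\sin\bigl(2k\pi x-\tfrac{m\pi}2\bigr),\qquad f_{2k}(x)=\sqrt2\cos\bigl(2k\pi x-\tfrac{m\pi}2\bigr)\qquad(k\ge1).
$$

*The kernel is*

$$
K(x,y)=2\sum_{k\ge1}\frac{\cos 2k\pi(x-y)}{(2k\pi)^{2m}}=(-1)^{m-1}b_{2m}(|x-y|). \tag{14}
$$

*For the truncated template, the same holds after the terms $k<m$ are subtracted.*

*Proof.* By the addition formula, (13) is (4) with $p_{2k-1}(t)=\sqrt2\sin2k\pi t$ and $p_{2k}(t)=\sqrt2\cos2k\pi t$. Apply Lemma 2.2, using part (b) for $m\ge2$. For $m=1$ we have $Z=B-\int_0^1B$, and part (c) applies on $[0,1]$. The kernel series is summed by (12). Deleting finitely many terms preserves the hypotheses of the lemma. $\square$

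### 3.3. Moment generating function

Let $\zeta=e^{\pi i/m}$, and let $\sigma$ be any solution of $\sigma^{2m}=2s$.

**Theorem 3.2.** *For $m\ge1$,*

$$
\mathbb E e^{sU^{[m]}}=\frac{i^{m-1}(\sigma/2)^m}{\prod_{0\le j<m}\sin(\zeta^j\sigma/2)}. \tag{15}
$$

*Truncation multiplies this by $\prod_{1\le k<m}\bigl(1-2s/(2k\pi)^{2m}\bigr)$.*

*Proof.* The factorization $1-v^m=\prod_{0\le j<m}(1-\zeta^{2j}v)$ and Euler's sine product give

$$
\prod_{k\ge1}\Bigl(1-\frac{z^{2m}}{(k\pi)^{2m}}\Bigr)=\prod_{0\le j<m}\frac{\sin(\zeta^jz)}{\zeta^jz}
=\frac{\prod_{0\le j<m}\sin(\zeta^jz)}{i^{m-1}z^m}. \tag{16}
$$

Take $z=\sigma/2$ and use (3), noting that every eigenvalue is double. $\square$

## 4. The generalized Cramér–von Mises statistics

### 4.1. The template functions

Here $\tilde\tau_1(t;x)=\mathbf 1_{\{t\le x\}}-x$. For $m\ge2$, $\tilde\tau_m(t;\cdot)$ is the primitive of $\tilde\tau_{m-1}(t;\cdot)$ that vanishes at $0$ if $m$ is odd, and has mean zero if $m$ is even. For $\kappa=\tilde\tau_m$, we write $T_N$ and $T$ as $\omega_N^{[m]}$ and $\omega^{[m]}$.

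**Lemma 4.1.** *For $m\ge1$ and $0<t<1$,*

$$
\tilde\tau_m(t;x)=-2^{m-1}\Bigl(\beta_m\bigl(\tfrac{x-t}2\bigr)+\beta_m\bigl(\tfrac{x+t}2\bigr)\Bigr)
=2\sum_{k\ge1}\frac{\cos(k\pi x-m\pi/2)\cos k\pi t}{(k\pi)^m}, \tag{17}
$$

*where the series converges in $L^2(dt)$.*

*Proof.* The second equality follows from (12). For $m=1$, the middle expression is $1-x$ if $t\le x$ and $-x$ otherwise. For $m\ge2$, it is a primitive in $x$ of the one with index $m-1$. The series shows that it vanishes at $x=0$ for odd $m$ and has mean zero for even $m$. $\square$

The truncated template again omits the terms $k<m$.

### 4.2. KL expansions and covariance kernel

**Theorem 4.1.** *For $m\ge1$, $\omega_N^{[m]}\to\omega^{[m]}$ in distribution. The expansions (2) hold, in the sense stated there, with $\lambda_k=(k\pi)^{2m}$ and $f_k(x)=\sqrt2\cos(k\pi x-m\pi/2)$, $k\ge1$. The kernel is*

$$
K(x,y)=-2^{2m-1}\Bigl(b_{2m}\bigl(\tfrac{x+y}2\bigr)+(-1)^mb_{2m}\bigl(\tfrac{|x-y|}2\bigr)\Bigr). \tag{18}
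$$

*For the truncated template, the same holds after the terms $k<m$ are subtracted.*

*Proof.* Up to sign, the $f_k$ form the orthonormal sine or cosine system. So (17) is (4) with $p_k(t)=\sqrt2\cos k\pi t$. Apply Lemma 2.2 as in Theorem 3.1; for $m=1$ we now have $Z=B$. Since

$$
f_k(x)f_k(y)=\cos k\pi(x-y)+(-1)^m\cos k\pi(x+y),
$$

formula (12) sums the kernel series to (18). $\square$

### 4.3. Moment generating function

**Theorem 4.2.** *For $m\ge1$, with $\zeta$ and $\sigma$ as in Section 3.3,*

$$
\mathbb E e^{s\omega^{[m]}}=\Biggl(\frac{i^{m-1}\sigma^m}{\prod_{0\le j<m}\sin(\zeta^j\sigma)}\Biggr)^{1/2}. \tag{19}
$$

*Truncation multiplies this by $\prod_{1\le k<m}\bigl(1-2s/(k\pi)^{2m}\bigr)^{1/2}$.*

*Proof.* Take $z=\sigma$ in (16) and use (3). $\square$

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards, Washington.

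Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23**, 193–212.

Boggio, T. (1905). Sulle funzioni di Green d'ordine $m$. *Rend. Circ. Mat. Palermo* **20**, 97–135.

Böttcher, A. (2004). The constants in the asymptotic formulas by Rambour and Seghier for inverses of Toeplitz matrices. *Integral Equations Operator Theory* **50**, 43–55.

Durbin, J. and Knott, M. (1972). Components of Cramér–von Mises statistics. I. *J. Roy. Statist. Soc. Ser. B* **34**, 290–307.

Foster, J., Lyons, T. and Oberhauser, H. (2019). An optimal polynomial approximation of Brownian motion. arXiv:1904.06998.

Garmanova, T. A. and Sheipak, I. A. (2021). On sharp estimates of even-order derivatives in Sobolev spaces. *Funktsional. Anal. i Prilozhen.* **55**(1), 43–55.

Habermann, K. (2019). A semicircle law and decorrelation phenomena for iterated Kolmogorov loops. arXiv:1904.11484.

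Hwang, H.-K. and Kuriki, S. (2024). Integrated empirical measures and generalizations of classical goodness-of-fit statistics. arXiv:2404.06040.

Itô, K. and Nisio, M. (1968). On the convergence of sums of independent Banach space valued random variables. *Osaka J. Math.* **5**, 35–48.

Lachal, A. (2011). A class of bridges of iterated integrals of Brownian motion related to various boundary value problems involving the one-dimensional polyharmonic operator. arXiv:1108.2132.

Raket, L. L. (2026). Tying up loose ends: Boundary conditions for splines and Gaussian processes. arXiv:2612.37959.

Walsh, J. B. (1967). A note on uniform convergence of stochastic processes. *Proc. Amer. Math. Soc.* **18**, 129–132.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press.
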